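# The Price of Privacy in Submodular Cover: Tight Bounds for Public-Private Data Summarization

Claude

*Autonomous unpublished manuscript*

## Abstract

Public-private data summarization asks for one small set of items from which many users can each assemble a summary that meets a personal submodular target. The framework controls who sees which item, but the choice of public items can still disclose a user's data. We determine, up to a constant factor, how much larger the summary must be under $(\varepsilon,\delta)$-joint differential privacy. With $n$ public items and integer utilities with target $Q$, the optimal approximation ratio is

$$\Theta\!\left(\frac{\min\{Q,\sqrt{Q\log(1/\delta)}\}\,\log n}{\varepsilon}\right),$$

provided that $n\ge \mathrm{poly}(Q/\varepsilon)$ and $\delta\le(\varepsilon/(Q\ln n))^2$. For real utilities and a fixed slack in the target, the same formula holds with $Q$ replaced by the number $t$ of items that one user needs.

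Thus the logarithmic ratios known for private set cover do not extend to submodular cover. For polynomially many users, our algorithm PRIVATECOVER attains the optimal ratio in polynomial time and polylogarithmically many MapReduce rounds. The lower bound uses a new fingerprinting distribution and holds for coverage functions. The square root is specific to diminishing returns: for arbitrary monotone requirements, the optimal ratio is $\Theta(t\log n/\varepsilon)$ even when $\delta>0$.

## 1 Introduction

A personalized service has to summarize the same large dataset for many users. Serving them separately is wasteful, since one item can be useful to many people. Mirzasoleiman, Zadimoghaddam and Karbasi [1] formalized the shared task as *public-private data summarization*. Each user has a submodular utility and some private items, and the goal is a smallest set that brings everybody to a target $Q$. Their distributed algorithm, FASTCOVER, achieves essentially the logarithmic ratio of the greedy algorithm [2].

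Their framework is motivated by privacy, and its protection is access control: nobody receives another user's private item. However, a public item chosen for one user is seen by all the others, and it is evidence about her interests. Any method that exploits overlaps between users must let their data influence each other's summaries. This leaves a basic question. *How much of the benefit of a shared summary survives if the other users must learn almost nothing about any one of them?*

For set cover, where one item satisfies a user, differential privacy costs only a logarithmic factor [3, 4]. We show that summarization is different. When a user needs $t$ items, the cost grows as $t$ under pure privacy and as $\sqrt t$ under approximate privacy. Our bounds are tight simultaneously in $t$, $n$, $\varepsilon$ and $\delta$.

The upper bound comes from PRIVATECOVER, a decreasing-threshold algorithm with three ingredients: 1) a personal threshold, above which a user takes an item without telling anybody, 2) a noisy vote by a random panel of users, whose privacy cost depends only on the Euclidean norm of a user's *winning* bids, and 3) a schedule that balances the two across all scales of marginal gain. Every user is served with probability one.

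For the lower bound, we construct instances where $t$ items satisfy everybody, yet every private algorithm pays a constant fraction of the cost of serving each user separately. The proof is an attack that recognizes a group of users from the items chosen for the others.

## 2 Problem Statement: Jointly Private Data Summarization

There is a known set $\mathbb V^P$ of $n\ge2$ public items, a known set $\mathbb U$ of users and a known target $Q\ge1$. The data $D_u$ of user $u$ consists of a set $\mathbb V_u$ of private items and a monotone submodular function $f_u$ on $\mathbb V^P\cup\mathbb V_u$. The private sets are disjoint, and $\mathbb V$ denotes the set of all items. After truncation at $Q$, we assume $f_u(\emptyset)=0$ and $f_u(\mathbb V^P\cup \mathbb V_u)=Q$. Write $\Delta_u(x|A)=f_u(A\cup\{x\})-f_u(A)$ and $L=Q|\mathbb U|$. The benchmark is that of [1]:

$$\mathrm{OPT}=\arg\min_{S\subseteq\mathbb V}|S|\quad\text{subject to}\quad f_u\big(S\cap(\mathbb V^P\cup\mathbb V_u)\big)=Q\ \text{ for all }u.$$

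An algorithm, run by a trusted server, gives each user a summary $S_u\subseteq\mathbb V^P\cup\mathbb V_u$. It is *feasible* if always $f_u(S_u)=Q$. Its cost is the size of $S=\bigcup_uS_u$.

Let $0<\varepsilon\le1$ and $0\le\delta<1$. The algorithm is *$(\varepsilon,\delta)$-jointly private* [5, 6] if, for every $u$, all inputs $D,D'$ that differ only in the data of $u$, and every event $E$,

$$\Pr_D[(S_v)_{v\ne u}\in E]\le e^\varepsilon\Pr_{D'}[(S_v)_{v\ne u}\in E]+\delta .$$

This protects a user's entire data, even if all other users collude. One cannot usefully ask that $S\cap\mathbb V^P$ itself be private. Any given item might be indispensable to some user, so it would have to be included with probability at least $1-\delta$ on every input (compare [3]).

The *price of privacy* of a class of instances is the best ratio $\sup \mathbb E|S|/|\mathrm{OPT}|$ attained on it by a feasible, jointly private algorithm. Put $\Lambda=\ln(e/\delta)$, with $\Lambda=\infty$ for $\delta=0$, and define

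$$\kappa(y)=\min\{y,\sqrt{y\Lambda}\},\qquad \Gamma(y)=\frac{\kappa(y)\ln n}{\varepsilon}.$$

An instance is *$t$-bounded* if each user alone can reach $Q$ with at most $t$ items. An instance with integer utilities is always $Q$-bounded.

**Theorem 2.1.** *There is an absolute constant $C$ such that the following holds for every integer $t\ge1$ with*

$$n\ge(2t/\varepsilon)^C\quad\text{and}\quad \delta\le\big(\varepsilon/(t\ln n)\big)^2.\tag{1}$$

*(a) For integer utilities with target $Q=t$, the price of privacy is $\Theta(\Gamma(Q))$.*

*(b) Fix $0<\zeta\le1/2$, and require the algorithm to give each user only $(1-\zeta)Q$. For $t$-bounded instances with real utilities, the price is $\Theta(\Gamma(t))$.*

*(c) For $t$-bounded instances with integer utilities, exact coverage and unrestricted $Q$, the price is $\Theta(t\ln n/\varepsilon)$.*

Condition (1) is needed only for the lower bounds. In (b), the upper bound depends on $\zeta$ through a factor $\log^2(2/\zeta)$.

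**Related Work:** Gupta, Ligett, McSherry, Roth and Talwar [3] introduced private set cover, which is the case $Q=1$. They obtained the ratio $O(\log|\mathbb U|+\log n\log(1/\delta)/\varepsilon)$, and a lower bound of $\Omega(\log n/\varepsilon)$ for pure privacy. The closest algorithm to ours is that of Ghazi, Kamath, Kumar, Manurangsi and Sealfon [4], with ratio $O(\log|\mathbb U|+\log n/\varepsilon)$ for set cover under pure privacy. We borrow their idea of subsampling users at increasing rates to turn a one-sided privacy guarantee into a two-sided one. Their accounting charges a user for the sum of her contributions, which on its own leads to a ratio linear in $Q$. For threshold queries, charging a user only for the tests she helps to pass was developed in [7, 8], with a square-root dependence on the number of such tests.

Other work treats private submodular maximization [9, 10], partial set cover [11], and set cover with weaker units of privacy [12]. We know of no earlier bounds for covering every user's submodular function under user-level privacy. Letting users decode their outputs from a private broadcast is the billboard method of [13].

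Our lower bound uses the fingerprinting method [14, 15]. Steinke and Ullman [16] used a concentrated prior to prove an $\Omega(\sqrt t\log n)$ bound for top-$t$ selection. Their instances are easy to cover, because a typical item is liked by half of the users. Ours must make useful items rare, and the attack must handle outputs that depend freely on their recipient's data. We obtain the factor $\sqrt{\log(1/\delta)}/\varepsilon$ by grouping users, as in [17, 18]. Here an extra step is needed, since identical users can coordinate without communicating.

## 3 Applications of Jointly Private Data Summarization

We illustrate the bounds on the kinds of tasks considered in [1].

### 3.1 Personalized Recommendation

Utilities for movies and locations, such as facility location and information gain, are real-valued. The relevant parameter is the length $t$ of one user's recommendation list. By Theorem 2.1(b), every user can privately receive 99% of her target from a shared catalogue of expected size $O(\Gamma(t))|\mathrm{OPT}|$, however many users there are.

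### 3.2 Domination with Private Contacts

Suppose each user wants to dominate $Q$ private contacts, whose links to public accounts are known only to her. A contact is dominated by selecting it or one of its neighbors. These are coverage utilities, so Theorem 2.1(a) gives the ratio $O(\Gamma(Q))$. Our hard instances have exactly this form, so the ratio is optimal for this application.

## 4 PRIVATECOVER for Jointly Private Submodular Cover

The algorithm maintains a common set $P\subseteq \mathbb V^P$ and a personal set $A_u$ for each user. At all times, $S_u=P\cup A_u$.

Each user derives from her own data a number $t_u\le Q$ such that at most $t_u$ items suffice to reach her target. For integer utilities she may take $t_u=Q$, or the size of her own greedy summary. Let $a=2\ln n$ and $J=\lfloor\log_2Q\rfloor$. For $0\le j\le J$, define

$$\kappa_{u,j}=\kappa\big(\min\{t_u,Q/2^j\}\big),\qquad Z_u=\sum_{j=0}^J\sqrt{\kappa_{u,j}},\qquad \sigma_{u,j}=\frac{48a}{\varepsilon}\,2^jZ_u\sqrt{\kappa_{u,j}} .$$

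Roughly, $\sigma_{u,j}$ is the lowest public threshold at which the user can safely vote with a marginal gain of order $2^j$. Once the threshold is lower, she takes such items herself.

**Algorithm 1: PRIVATECOVER**

1. Set $P\leftarrow\emptyset$ and all $A_u\leftarrow\emptyset$. All users are active.
2. **For** $\tau=L,L/2,L/4,\dots$, while $\tau\ge1$:
   - *Personal step.* Each active user finds the largest $j=j_u$ with $\sigma_{u,j}\le\tau$, taking $j_u=-1$ if there is none, and sets $\theta_u=2^{j_u+1}$. She scans $\mathbb V^P\cup\mathbb V_u$ in random order and adds $x$ to $A_u$ whenever $\Delta_u(x|S_u)\ge\theta_u$. If $j_u=-1$, she then retires.
   - *Panel.* Each user who is still active joins a fresh panel $R$ independently, with probability $q_u=4a\theta_u\kappa_{u,j_u}/\tau$.
   - *Vote.* Scan $\mathbb V^P$ in random order. The bid of $u$ on the current item $x$ is $b_{u,x}=\Delta_u(x|S_u)/(4\theta_u\kappa_{u,j_u})$. With $B_x=\sum_{u\in R}b_{u,x}$, accept $x$ into $P$ with probability $1/(1+e^{a-B_x})$.
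3. Give $S_u$ to user $u$.

**Theorem 4.1.** *Let $t=\max_ut_u$ and $\Gamma^+=\Gamma(t)\log_2^2(2Q/t)$. PRIVATECOVER is $(\varepsilon,\delta)$-jointly private and runs in polynomial time. It always gives $f_u(S_u)>Q-t_u$, and it gives $f_u(S_u)=Q$ for integer utilities. Moreover,*

$$\mathbb E|S|=O(\log L+\Gamma^+)\,|\mathrm{OPT}|.$$

*If each machine may send $s\ge\Gamma^+|\mathrm{OPT}|$ items to a central machine per round, it runs in $O(\log(2L)\log(|\mathbb U||\mathbb V|))$ expected MapReduce rounds.*

As in [1], machines can evaluate utilities on their own items together with the current solution. The privacy term is added to the logarithmic ratio rather than multiplying it. If users take $t_u$ from their greedy summaries, then $t\le(1+\ln Q)|\mathrm{OPT}|$ by [2]. For $\delta>0$, the ratio is then at most $\sqrt{|\mathrm{OPT}|}/\varepsilon$ times logarithmic factors, without knowledge of $\mathrm{OPT}$. Full proofs of all theorems are in Appendix A.

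**Proof sketch.** *After the personal step, each marginal gain of $u$ is below $\theta_u$, and she lacks at most $t_u\theta_u$ utility. So her gains from the items accepted in the vote have Euclidean norm at most $\theta_u\sqrt{t_u}$. This norm controls how much her presence can raise the probability of an outcome. Her presence cannot lower that probability by much, because she is rarely on the panel. The same stability makes the panel representative of the population, so the expected missing utility stays $O(\tau|\mathrm{OPT}|)$. We charge both common and personal items to this quantity.* ∎

## 5 Lower Bounds

The first lower bound holds even if users receive only half of their target on average.

**Theorem 5.1.** *Assume (1). There is a distribution over instances with coverage utilities, target $Q=t$ and $|\mathbb U|=\Theta(\Gamma(t))$ users, such that $\mathbb E|\mathrm{OPT}|\le2t$ and every $(\varepsilon,\delta)$-jointly private algorithm with $\mathbb E\sum_uf_u(S_u)\ge t|\mathbb U|/2$ has*

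$$\mathbb E|S|\ge t|\mathbb U|/4.$$

In particular, for large $Q$, no algorithm with the size guarantee of FASTCOVER is jointly private.

**Proof sketch.** *Each user needs one item that she likes from each of $t$ blocks. Most items are liked by one user, and the rest by whole groups of users. We choose the frequencies of items liked by $1,2,\dots$ groups together with a score for each group. Each item chosen from those liked by several groups adds a fixed positive amount to the total score. A group whose data is withheld from the algorithm has a score with mean zero and variance at most $t$. Privacy therefore limits sharing between groups. A second test limits sharing within a group.* ∎

To see what submodularity contributes, define a *monotone requirement* to be any upward-closed family of nonempty acceptable summaries. Feasibility, $\mathrm{OPT}$ and $t$-boundedness keep their meanings.

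**Theorem 5.2.** *Assume (1), with a larger absolute constant $C$. For $t$-bounded monotone requirements, the price of privacy is $\Theta(t\ln n/\varepsilon)$.*

Every monotone requirement can be encoded by an integer submodular function with exponentially large $Q$. Hence some dependence on $Q/t$ in Theorem 4.1 is unavoidable.

## 6 Conclusion

We determined the price of joint differential privacy in public-private data summarization, and gave a distributed algorithm that attains it for polynomially many users. The results are asymptotic, and the constants in the lower bounds are far from practical. One gap remains. For exact coverage with $Q$ much larger than $t$, the price lies between $\Omega(\Gamma(t))$ and $O(\Gamma(t)\log^2(2Q/t))$. It would also be interesting to handle items with unequal costs.

## A Omitted Proofs

### A.1 Analysis of PRIVATECOVER

Write $k=|\mathrm{OPT}|$. *Level $i$* is the iteration with threshold $\tau_i=L/2^i$. The *residual* of $u$ is $r_u=Q-f_u(S_u)$. By submodularity and monotonicity,

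$$r_u\le\sum_{x\in O}\Delta_u(x|S_u)\qquad\text{whenever } f_u(O)=Q.\tag{2}$$

Marginal gains only decrease, so after a personal step all gains of $u$ are below $\theta_u$. Note also that

$$b_{u,x}=\frac a\tau\cdot\frac{\Delta_u(x|S_u)}{q_u}.\tag{3}$$

We regard the bids of an active user as defined whether or not she is on the panel.

**Lemma A.1.** *The probabilities $q_u$ of a user sum to at most $\varepsilon/3$ over all levels. For each vote in which she is active, one of the following holds for all outcomes of that vote:*

$$\text{(i)}\ \sum_{x\text{ accepted}}b_{u,x}\le\frac14,\qquad\qquad\text{(ii)}\ \ \delta>0\ \text{ and }\sum_{x\text{ accepted}}b_{u,x}^2\le\frac1{16\Lambda}.$$

*Proof.* Levels with $j_u=j$ have $\tau\ge\sigma_{u,j}$, so their values of $1/\tau$ sum to at most $2/\sigma_{u,j}$. Their probabilities therefore sum to at most

$$\frac{16a2^j\kappa_{u,j}}{\sigma_{u,j}}=\frac{\varepsilon\sqrt{\kappa_{u,j}}}{3Z_u}.$$

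Summing over $j$ proves the first claim.

Let $y=\min\{t_u,Q/2^{j_u}\}\ge1$. By (2), the residual before the vote is at most $\min\{Q,t_u\theta_u\}\le y\theta_u$. The gains of accepted items sum to at most this residual, and each is below $\theta_u$. So the accepted bids sum to at most $y/(4\kappa(y))$, and their squares sum to at most $y/(16\kappa(y)^2)$. If $\kappa(y)=y$ we get (i), and otherwise we get (ii). ∎

**Lemma A.2.** *Fix the state before a vote, its scanning order, an active user $u$, and the panel membership of all other users. Let $\mu_1$ and $\mu_0$ be the laws of the outcome when $u\in R$ and when $u\notin R$, and let $\ell=\mu_1/\mu_0$. Then the total variation distance between $\mu_0$ and $\mu_1$ is at most $1/4$, and $\mu_1(\ell>2)\le\delta$.*

*Proof.* Let $Y_x$ indicate that $x$ is accepted. Write $b_x=b_{u,x}$, and let $p_x$ be the acceptance probability without the bid of $u$. Both are determined by earlier outcomes. Her bid multiplies the odds of acceptance by $e^{b_x}$. Since $1-p+pe^b\ge e^{pb}$,

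$$\ell=\prod_x\frac{e^{b_xY_x}}{1-p_x+p_xe^{b_x}}\le\exp\Big(\sum_xb_x(Y_x-p_x)\Big).\tag{4}$$

For $w\ge0$ we have $e^{w-w^2/2}\le1+w$. Hence a Bernoulli variable $Y$ with mean $p$ satisfies

$$\mathbb E\,e^{w(Y-p)-w^2Y/2}\le e^{-wp}(1+wp)\le1.$$

Apply this successively to the items, with $w=\lambda b_x$. If $\sum_xb_x^2Y_x\le \omega$ for all outcomes, then (4) gives

$$\mathbb E_{\mu_0}\ell^\lambda\le e^{\lambda^2\omega/2}\qquad(\lambda\ge0).\tag{5}$$

Both cases of Lemma A.1 allow $\omega=1/16$. Taking $\lambda=2$, the total variation distance is $\frac12\mathbb E_{\mu_0}|\ell-1|\le\frac12\sqrt{e^{1/8}-1}\le\frac14$.

In case (i), (4) gives $\ell\le e^{1/4}<2$. In case (ii), take $\omega=1/(16\Lambda)$ and $\lambda=2\Lambda+1\le3\Lambda$ in (5). Then

$$\mu_1(\ell>2)\le2^{-2\Lambda}\,\mathbb E_{\mu_0}\ell^{2\Lambda+1}\le\exp\big(-2\Lambda\ln2+\tfrac9{32}\Lambda\big)\le e^{-\Lambda}\le\delta.\qquad∎$$

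**Lemma A.3.** *PRIVATECOVER is $(\varepsilon,\delta)$-jointly private.*

*Proof.* We compare the true run with the run in which $u$ never joins a panel. Let $\Pr_\circ$ refer to the latter. In that run, the law of the other users' summaries does not depend on $D_u$.

Fix all scanning orders and the panel coins of the other users. All summaries are then functions of the vote outcomes. Given the earlier outcomes, the outcome of a level has law $\mu_0$ in the comparison run and $(1-q_u)\mu_0+q_u\mu_1$ in the true run. Here $q_u$ depends only on $D_u$ and the level, and it is zero after retirement.

By Lemma A.2, deleting mass at most $q_u\delta$ from the mixture leaves a measure bounded by $(1+q_u)\mu_0$. Multiply these conditional measures over the levels. The total deleted mass is at most $\delta\sum q_u\le\delta$. Averaging over the fixed randomness and using Lemma A.1, every event $E$ about the other users' summaries satisfies

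$$\Pr_D[E]\le e^{\varepsilon/3}\Pr_\circ[E]+\delta.$$

The mixture is also at least $(1-q_u)\mu_0\ge e^{-2q_u}\mu_0$. Applied to the neighboring input $D'$, this gives $\Pr_\circ[E]\le e^{2\varepsilon/3}\Pr_{D'}[E]$. Combining the two inequalities proves the lemma. ∎

The next lemma uses the principle that stability implies generalization [19].

**Lemma A.4.** *Let $\rho_i$ be the expected total residual of the users active at the start of level $i$. Then $\rho_i\le4k\tau_i$.*

*Proof.* We have $\rho_0=L=\tau_0$. Condition on the state after the personal step of level $i$. For an active user, let $r_u$ be her residual at that moment, and let $r_u^+\in[0,r_u]$ be her residual after the vote. The total variation bound in Lemma A.2 gives

$$\mathbb E r_u^+\le\mathbb E[r_u^+\mid u\in R]+\frac{r_u}4=\mathbb E\Big[\frac{\mathbf 1_{u\in R}\,r_u^+}{q_u}\Big]+\frac{r_u}4.\tag{6}$$

We bound $\mathbb E\sum_{u\in R}r_u^+/q_u$ by applying (2) to each user's part of OPT. Consider the contribution of one item $x\in\mathrm{OPT}$.

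If $x$ is public and accepted, it contributes nothing. If it is public and rejected, it contributes at most $\tau_iB_x/a$, by (3) and submodularity. Given $B_x$, rejection has probability $1/(1+e^{B_x-a})$. Since $B_x\le a+e^{B_x-a}\le a(1+e^{B_x-a})$, the expected contribution is at most $\tau_i$.

If $x$ is private to an active user $u$, its expected contribution is at most $\theta_u\le\sigma_{u,j_u}\le\tau_i$.

Summing (6) now gives $\rho_{i+1}\le k\tau_i+\rho_i/4$. By induction, this is at most $2k\tau_i=4k\tau_{i+1}$. ∎

**Lemma A.5.** *The expected total number of acceptances and personal additions is $O(\log L+\Gamma^+)k$.*

*Proof.* At level $i$, an item with $B_x<a/2$ is accepted with probability at most $e^{-a/2}=1/n$. By (3), every other acceptance reduces $\sum_{u\in R}r_u/q_u$ by at least $\tau_i/2$. Before the vote, this sum has expectation at most $\rho_i$. So the level has at most $1+2\rho_i/\tau_i\le9k$ expected acceptances. There are at most $1+\log_2L$ levels.

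Let $\sigma_j$ and $Z$ be the schedule parameters with $t$ in place of $t_u$, so that $\sigma_{u,j}\le\sigma_j$. If $u$ adds an item personally at level $i$, its gain is at least $2^j$ for $j=j_u+1$. Gains are at most $Q$, so $j\le J$. The maximality of $j_u$ gives $\sigma_j>\tau_i$. The expected number of personal additions is therefore at most

$$\sum_i\rho_i\sum_{j:\,\sigma_j>\tau_i}2^{-j}\ \le\ 4k\sum_j2^{-j}\cdot2\sigma_j\ =\ \frac{384\,aZ^2}{\varepsilon}\,k .$$

At most $1+\log_2(Q/t)$ indices have $Q/2^j\ge t$, and each contributes $\sqrt{\kappa(t)}$ to $Z$. For $y<t$ we have $\kappa(y)\le\sqrt{y/t}\,\kappa(t)$, so the other terms are bounded by a geometric series with ratio $2^{-1/4}$. Thus $Z\le(8+\log_2(Q/t))\sqrt{\kappa(t)}$, which completes the proof. ∎

The distributed implementation combines filtering [20] with prefix simulation of a random order [21].

**Lemma A.6.** *If each machine sends up to $s$ items per round, PRIVATECOVER can be simulated exactly in $O(\log(2L)\log(|\mathbb U||\mathbb V|)+(\log L+\Gamma^+)k/s)$ expected rounds.*

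*Proof.* Each level consists of two random-order scans, in which a candidate's acceptance condition can only change from true to false. In the personal step, candidates are pairs $(u,x)$, with condition $\Delta_u(x|S_u)\ge\theta_u$. In the vote, we draw independent standard logistic variables $\nu_x$ in advance, and the condition is $B_x\ge a+\nu_x$.

In one iteration, machines discard candidates whose condition is false and send their first $s$ survivors. The central machine processes the first $s$ overall and broadcasts the result. This reproduces the sequential scan.

Given the logistic variables and the history, the survivors are in uniformly random relative order. Call a processing step *rich* if more than half of the iteration's initial survivors are still unprocessed and acceptable. A rich step accepts with conditional probability at least $1/2$. So the expected number of rich steps is at most twice the bound of Lemma A.5.

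An iteration that fails to halve the number of survivors consists of $s$ rich steps. Each scan has at most $1+\log_2(|\mathbb U||\mathbb V|)$ other iterations. ∎

**Proof of Theorem 4.1.** At the last level, $\tau<2<\sigma_{u,j}$ for all $u,j$, so every user eventually retires. When she does, all her gains are below 1. By (2), her residual is then below $t_u$, and it is zero for integer utilities. Each level uses $O(|\mathbb U||\mathbb V|)$ oracle calls. The other claims are Lemmas A.3, A.5 and A.6. ∎

### A.2 The Hard Distribution

Let $K$ be a sufficiently large absolute constant, and take $C$ in (1) sufficiently large in terms of $K$. Set

$$h=\min\{t,\lfloor\tfrac12\ln(1/\delta)\rfloor\},\qquad g=\lfloor h/\varepsilon\rfloor,\qquad\beta=K\sqrt{h/t},\qquad N=\Big\lfloor\frac{\ln n}{40\beta}\Big\rfloor,$$

with $h=t$ if $\delta=0$. By (1), we have $h,g\ge1$, $N\ge3$ and $\sqrt{th}=\Theta(\kappa(t))$. There are $N$ groups of $g$ users each, so

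$$\frac{\sqrt{th}\,\ln n}{160K\varepsilon}\le|\mathbb U|\le\frac{\sqrt{th}\,\ln n}{40K\varepsilon}.\tag{7}$$

For $1\le z\le N$, put $d_z=\sqrt{1-z/N}$ and $F_z=\beta+d_z$. Let

$$\alpha_1=\min\{1,\beta\}\,(d_1/F_1)^2,\qquad\alpha_z=(d_z/F_z)^2\quad(z\ge2).$$

Since $F_z$ is decreasing and $d_z\le \min\{1,F_z\}$,

$$\alpha_1F_1\le\beta,\qquad F_{z-1}-\alpha_zF_z\ge F_z-d_z=\beta\quad(2\le z\le N).\tag{8}$$

Let $\pi$ be the probability distribution on $\{1,\dots,N\}$ defined by $(z+1)\pi_{z+1}=\alpha_z\,z\,\pi_z$.

Form $t$ blocks of $\lfloor n/t\rfloor$ public items. Leftover items are useless to everybody. With $\xi=1/(Kg)$, label each item in a block independently:

- With probability $1-\xi$, it is *solitary*, and one uniformly random user likes it.
- With probability $\xi$, it is *shared*. Draw its *degree* $z$ from $\pi$, and let all members of a uniformly random set of $z$ groups like it.

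Each user also owns, and likes, one private item for each block. Her utility is the number of blocks for which her summary contains an item she likes. This is a coverage function with $Q=t$.

**Lemma A.7.** $\mathbb E|\mathrm{OPT}|\le2t$.

*Proof.* The sequence $\pi_z$ is decreasing, so $\pi_1\ge1/N$. We also have $(d_z/F_z)^2\ge e^{-2\beta/d_z}$ for $z<N$, and $\sum_{z<N}1/d_z\le2N$. Therefore

$$\pi_N=\frac{\pi_1}N\prod_{z<N}\alpha_z\ge\frac{\min\{1,\beta\}}{N^2}\,e^{-4\beta N}\ge\frac{n^{-1/10}}{N^2\sqrt t}.$$

Since $g\le t/\varepsilon$ and $N\le\sqrt t\ln n$, condition (1) implies that an item is liked by everybody with probability $\xi\pi_N\ge n^{-1/5}$. Each block has at least $\sqrt n$ items. So some block lacks such an item with probability at most $t\exp(-n^{3/10})\le1/|\mathbb U|$. In that event $|\mathrm{OPT}|\le t|\mathbb U|$, and otherwise $|\mathrm{OPT}|=t$. ∎

To *erase* a user is to change the algorithm's input so that she likes no public item. She can still reach her target with her private items.

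**Lemma A.8.** *Let $G$ be a fixed set of at most $g$ users. Let $W\le W_{\max}$ be a function of the original labels and of the summaries of users outside $G$. Let $W'$ be the same function when the summaries are computed with $G$ erased. If $\theta>0$ satisfies*

$$\mathbb E\,e^{4hW'/\theta}\le e^h\quad\text{and}\quad g\sqrt\delta\,W_{\max}\le\theta/2,$$

*then $\mathbb EW\le2\theta$.*

*Proof.* Fix the labels and erase the users one at a time. We have $g\varepsilon\le h$ and $e^h\delta\le\sqrt\delta$. So joint privacy, averaged over the labels, gives

$$\Pr[W>w]\le e^h\Pr[W'>w]+g\sqrt\delta\le e^{2h-4hw/\theta}+g\sqrt\delta .$$

We may assume $W_{\max}>\theta$. Integrating from $\theta$ to $W_{\max}$ yields $\mathbb EW\le\theta+\theta e^{-2h}/(4h)+\theta/2\le2\theta$. ∎

For each user and each block that her summary covers, her *pick* is the first item of her summary that she likes in that block, in a fixed order. Divide the picks into three classes: private or solitary items, shared items of degree 1, and shared items of degree at least 2. Let $T_0,T_1,T_2$ be the numbers of picks in these classes, divided by $|\mathbb U|$.

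We first limit sharing within a group.

**Lemma A.9.** $\mathbb ET_1\le t/16$.

*Proof.* Fix a user $u$, and let $G$ be the other members of her group. Let $W\le t$ count her picks that are shared and have degree 1. Take $\theta=t/32$.

Condition on the input with $G$ erased and on the algorithm's coins. This fixes her picks, and the labels of different items remain independent. An item can count toward $W'$ only if $u$ alone likes it in the erased input. Such an item is either solitary for $u$, with prior probability $(1-\xi)/(gN)$, or shared by her group alone, with prior probability $\xi\pi_1/N$. So it counts with conditional probability at most $\xi g/(1-\xi)\le2/K$.

With $\lambda=4h/\theta=128h/t\le128$, we get

$$\mathbb Ee^{\lambda W'}\le\exp\big(2t(e^\lambda-1)/K\big)\le\exp(256e^{128}h/K)\le e^h.$$

Also $g\sqrt\delta\le1/\ln n\le1/64$ by (1). Lemma A.8 gives $\mathbb EW\le t/16$. Now average over $u$. ∎

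Next we limit sharing between groups.

**Lemma A.10.** $\mathbb E[T_2-T_1]\le t/8$.

*Proof.* Fix a group $G$. For a shared item $x$, let $y=y_x$ be the number of *other* groups that like it. Let $w_x$ be the number of users outside $G$ who pick it, divided by $|\mathbb U|$. Then $w_x\le y_x/N$ and $\sum_xw_x\le t$. For $y\ge1$, define

$$\psi_{G,x}=\begin{cases}F_y/y&\text{if $G$ likes $x$,}\\ -\alpha_yF_y/(N-y)&\text{otherwise,}\end{cases}\qquad\quad W_G=N\sum_{x\text{ shared},\ y_x\ge1}w_x\psi_{G,x}.$$

*The total score.* Consider a pick, by user $u$, of a shared item of degree $z$. Sum $\psi_{G,x}$ over the groups that do not contain $u$. Of these, $z-1$ like the item and have $y=z-1$. The other $N-z$ have $y=z$. The sum is $-\alpha_1F_1$ if $z=1$, and $F_{z-1}-\alpha_zF_z$ if $z\ge2$ (recall that $\alpha_N=0$). By (8),

$$\frac1N\sum_GW_G\ge\beta(T_2-T_1).\tag{9}$$

*The score of an erased group.* Run the algorithm with $G$ erased. Condition on its coins, on which items are shared, and on the likes of all users outside $G$. This fixes every $y_x$ and $w_x$. The events that $G$ likes the various shared items remain independent. For $y\ge1$, their odds are

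$$\frac{\pi_{y+1}/\binom N{y+1}}{\pi_y/\binom Ny}=\frac{\alpha_y\,y}{N-y}.$$

Hence $\psi_{G,x}$ has mean zero. Its variance is then the product of the absolute values of its two outcomes, namely

$$\frac{\alpha_yF_y^2}{y(N-y)}\le\frac{d_y^2}{y(N-y)}=\frac1{yN}.$$

So the terms $Nw_x\psi_{G,x}$ are independent and centered. Each is at most $F_y\le K+1$ and has variance at most $Nw_x^2/y\le w_x$.

Take $\theta=\beta t/16$ and $\lambda=4h/\theta=64\sqrt{h/t}/K$, so that $\lambda(K+1)\le128$. Using $e^v\le1+v+e^{128}v^2/2$ for $v\le128$, we obtain

$$\mathbb Ee^{\lambda W_G'}\le\exp(e^{128}\lambda^2t/2)=\exp(2048e^{128}h/K^2)\le e^h.$$

*Applying privacy.* We always have $W_G\le Nt(\beta+1)$. The second condition of Lemma A.8 thus reads $|\mathbb U|\sqrt\delta\,(1+1/\beta)\le1/32$. Since $1+1/\beta\le2\sqrt{t/h}$, (1) and (7) bound the left side by $1/(20K)$. Therefore $\mathbb EW_G\le\beta t/8$ for every $G$, and (9) completes the proof. ∎

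**Proof of Theorem 5.1.** The claims about $|\mathbb U|$ and OPT are (7) and Lemma A.7. The utility assumption says that $\mathbb E[T_0+T_1+T_2]\ge t/2$. Lemmas A.9 and A.10 give $\mathbb E[T_1+T_2]\le t/8+2\cdot t/16=t/4$, so $\mathbb ET_0\ge t/4$. Private and solitary picks are all distinct items. Hence $|S|\ge|\mathbb U|T_0$. ∎

Giving the blocks positive integer weights that sum to $Q$ extends this lower bound to exact coverage of $t$-bounded instances with any integer $Q\ge t$.

### A.3 Monotone Requirements and the Main Theorem

**Proof of Theorem 5.2.** *Upper bound.* For $P\subseteq\mathbb V^P$, let $c_u(P)\in[0,t]$ be the least number of items that $u$ must add to $P$ to meet her requirement. Use the exponential mechanism [22] to draw $P$ with probability proportional to $e^{-H(P)}$, where

$$H(P)=2|P|\ln n+\frac\varepsilon{2t}\sum_uc_u(P).$$

Each user then completes $P$ optimally. Changing one user changes $H$ by at most $\varepsilon/2$, so the algorithm is $(\varepsilon,0)$-jointly private.

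For $P^*=\mathrm{OPT}\cap\mathbb V^P$ we have $H(P^*)\le2k\ln n+k$. Moreover, $\sum_Pe^{-H(P)/2}\le(1+1/n)^n\le e$, so $\mathbb Ee^{H(P)/2}\le e^{1+H(P^*)}$. Jensen's inequality gives $\mathbb EH(P)=O(k\ln n)$. Therefore

$$\mathbb E|P|=O(k),\qquad\mathbb E\sum_uc_u(P)=O(kt\ln n/\varepsilon).\tag{10}$$

*Lower bound.* Let $\bar n=\lfloor n^{t/8}\rfloor$. Form $\bar n$ *bundles*, each from $t$ independent uniform draws from $\mathbb V^P$. Consider any $j\le\sqrt n/t$ bundles. Each of their $jt$ draws repeats an earlier one with conditional probability at most $n^{-1/2}$. So their union has fewer than $jt/2$ items with probability at most $2^{jt}n^{-jt/4}$. A union bound over all such collections gives $\sum_{j\ge1}(2n^{-1/8})^{jt}<1$. We can therefore fix bundles such that any $j\le\sqrt n/t$ of them contain at least $jt/2$ items.

Take the distribution of Theorem 5.1 with one block and $\bar n$ public items, and identify these items with the bundles. Its hypotheses follow from (1) with the larger constant. It has $|\mathbb U|=\Theta(t\ln n/\varepsilon)\le\sqrt n/t$ users. Give each user $t$ private items. She accepts a summary if it contains all of them, or if it contains a whole bundle that she likes. The new instance is $t$-bounded, and its expected optimum is at most $2t$.

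From an acceptable summary, a user can decode an item that she likes in the original instance. This preserves joint privacy, so by Theorem 5.1 the expected number of distinct decoded items is at least $|\mathbb U|/4$. By the choice of bundles, $|S|$ is at least $t/2$ times that number. The ratio is therefore at least $|\mathbb U|/16$. ∎

**Proof of Theorem 2.1.** The lower bounds in (a) and (b) follow from Theorem 5.1.

For the upper bounds, set $t_u=t$ for all users. In (b), first rescale the utilities so that $Q=t/\zeta$, which makes $Q-t=(1-\zeta)Q$. Theorem 4.1 then gives the claimed ratios plus $O(\log L)$. This term is absorbed when $|\mathbb U|\le\mathrm{poly}(n)$.

To remove it in general, at the expense of running time, spend $\varepsilon/2$ on drawing an initial set $P$ as in (10). The expected total residual is then $O(kQt\ln n/\varepsilon)$. Run PRIVATECOVER from this set, with privacy parameter $\varepsilon/2$ and initial threshold $\tau_0=\Theta(Qt\ln n/\varepsilon)$. The analysis uses the initial state only through the inequality $\rho_0\le4k\tau_0$. So $\log L$ is replaced by $\log\tau_0=O(\Gamma^+)$, and privacy follows by composition.

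For (c), the upper bound is that of Theorem 5.2. For the lower bound, we encode each requirement from its proof on the user's $M=n+t$ items. Put $Q=2^M$. Let $f_u(A)=Q$ if $A$ is acceptable, and $f_u(A)=Q-2^{M-|A|}$ otherwise. At an acceptable set, all marginal gains are zero. At any other set $A$, the gain of a new item lies between $2^{M-|A|-1}$ and $2^{M-|A|}$, so it is at least every gain at a strict superset of $A$. Thus $f_u$ is integer-valued, monotone and submodular, and it equals $Q$ exactly on the acceptable sets. ∎
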